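# Flagging in Column-Action Tomography: Work Bounded by the Edges, and Nearly Minimax Error

Claude

*Autonomous unpublished manuscript*

**Abstract** Flagging removes from a column-action method those pixels whose updates have become small. Experiments suggest that the saving is decided by the edges in the image. We prove a result of this kind for a flagged version of the simultaneous column iteration, in which pixels close to a large update stay active. The setting is X-ray tomography on a disk with complete data, SART weights and pixels of size $h$. The images are bounded, of bounded variation, and constant outside the concentric disk of half the radius.

For every $\varepsilon>0$ the parameters can be chosen so that the squared $L^2$ error is $O(h^{1-\varepsilon})$. For piecewise constant images with edges on finitely many rectifiable curves, the total work is that of $O(h^{-\varepsilon})$ cycles, whereas the unflagged iteration needs at least order $h^{-1+\varepsilon}$ cycles in the worst case. For general images of bounded variation the work is $O(h^{-1/2-\varepsilon})$, and no flagging rule improves the exponent $1/2$. With white noise of level $\sigma$ and $h=\sigma^{2/3}$, the mean squared error is $O(\sigma^{2/3-\varepsilon})$. The exponent $2/3$ is minimax, while no linear method has an exponent above $1/2$.

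**Keywords** Algebraic iterative reconstruction · Column-action methods · Flagging · Maximum principle · Minimax rate

**Mathematics Subject Classification** 65F10 · 65R32 · 62G20

## 1 Introduction

A column-action method pays for each pixel separately, with one inner product and one vector update. It can therefore save work by ignoring pixels that appear to have converged. Elfving, Hansen and Nikazad [6] call this *flagging*. They proved convergence results for it and measured a saving of about a factor three. They also noticed that an image and its negative behave alike, and suggested that the edges determine the behavior.

Related devices are the loping of Haltmeier [7] and the nonhomogeneous coordinate descent of Yu et al. [17], which revisits regions with large recent updates. Rabanser, Neumann and Haltmeier [14] proved that a loping column method is regularizing for operators of tensor product form. We know of no earlier theorem that bounds the work of such a method in terms of the edges, or shows that skipping updates improves the rate of reconstruction.

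Here we prove both. We use the simultaneous iteration (one block, in the terminology of [6]) and a modified flagging rule. The rule keeps the neighbors of large updates active, raises the threshold slowly, and never lifts a flag. For complete data on a disk, and images as described in the abstract, the worst-case orders are as follows. Factors $h^{\pm\varepsilon}$ and $\sigma^{\pm\varepsilon}$ are omitted.

| | Without flags | With flags | Lower bound |
|---|---|---|---|
| Cycles for squared error $h$, piecewise constant images with rectifiable edges | at least $h^{-1}$ | $1$ | |
| Cycles for squared error $h$, bounded variation | at least $h^{-1}$ | $h^{-1/2}$ | $h^{-1/2}$ for every flagging rule |
| Mean squared error, white noise | at least $\sigma^{1/2}$ | $\sigma^{2/3}$ | $\sigma^{2/3}$ for every method |

Both gains have the same cause. In a piecewise constant image, a pixel at distance $\rho$ from the edges stays active for roughly $1/\rho$ cycles at most. This limits its cost, and it also limits the noise that the pixel absorbs.

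That nonlinear methods beat linear ones on such images is well known. Nearly minimax methods have been built from wavelets [5, 3], needlets [9] and total variation [4], with at most logarithmic losses. Curvelets do better still when the edges are $C^2$ [2]. We do not improve those rates. Our point is that the plain algebraic iteration attains the minimax exponent merely by omitting updates, with no penalty, transform or ramp filter.

Stopping each pixel separately resembles the local bandwidth selection of Lepski, Mammen and Spokoiny [11]. The additional difficulty here is feedback. Every pixel is coupled to every other, so a frozen pixel perturbs all later updates and all later flagging decisions. We control this with a maximum norm estimate that is uniform over all sets of active pixels.

Section 2 describes the model. Section 3 gives the algorithm and proves the main theorem. Section 4 treats white noise and lower bounds, and Section 5 lists what remains open. Kernel estimates are collected in Appendix A.

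Throughout, $D$ is the unit disk, $\mu$ is area divided by $\pi$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. The total variation of $f$ in $D$ is $\mathrm{TV}(f)$. Balls $B(x,r)$ and $r$-neighborhoods $E^r$ of sets are open and are taken within $D$. Null sets are ignored. Constants $c,C$ may depend on the integer $m$ introduced below, but not on $h$, the image or the noise. We write $X\lesssim Y$ for $X\le C\log^C(1/h)\,Y$. A quantity is *negligible* if it is $O(h^q)$ for every $q$.

## 2 Simultaneous Column Iteration on the Disk

For a chord with direction $\theta\in[0,\pi)$ and signed distance $t$ from the origin, let $Tf(\theta,t)$ be the mean of $f$ along the chord. The data norm is

$$\|b\|^2=\frac1{\pi^2}\int_0^\pi\!\!\int_{-1}^1 |b(\theta,t)|^2\,2\sqrt{1-t^2}\,dt\,d\theta .$$

In terms of line integrals, this is the row weighting of SART [1]. Up to a constant it is also the unweighted norm for equiangular fan beams with sources on the unit circle.

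Put $H=T^*T$. Then $Hv(x)$ is the average, over all chords through $x$, of the mean of $v$ along the chord. In particular $H1=1$, and $H$ has norm one on $L^2$ and on $L^\infty$.

The pixels $Q_1,\dots,Q_n$ form a partition of $D$ into sets of diameter at most $h$ and area at least $h^2/100$. An example is a square grid whose incomplete squares are merged with neighbors. We identify vectors with pixelwise constant functions, and denote by $P$ the orthogonal projector onto these functions. The columns are $a_i=T1_{Q_i}$. Given the residual $r=b-Tx$, the update of pixel $i$ is

$$d_i=\langle a_i,r\rangle/\mu(Q_i),\qquad\text{that is,}\qquad d=PT^*r. \tag{1}$$

The unflagged iteration is $x^{k+1}=x^k+d^k$ with $x^0=0$.

Let $V_\nu$, $\nu=1,2,\dots$, consist of the polynomials of degree at most $\nu-1$ that are orthogonal to all polynomials of lower degree. It is classical that $L^2$ is the orthogonal sum of these spaces and that $H=1/\nu$ on $V_\nu$ [12]. We put $\Lambda=H^{-1}$, so that $\psi(\Lambda)$ multiplies $V_\nu$ by $\psi(\nu)$.

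Projection onto the first two coordinates maps the uniform probability measure on the sphere $\mathbb S^3\subset\mathbb R^4$ to $\mu$. The elements of $V_\nu$ lift to spherical harmonics of degree $\nu-1$. On lifted functions, $\psi(\Lambda)$ therefore has the kernel

$$\kappa(\vartheta)=\sum_{\nu\ge1}\psi(\nu)\,\frac{\nu\sin\nu\vartheta}{\sin\vartheta}, \tag{2}$$

where $\vartheta$ is the geodesic distance and the series is Abel summed.

Two cases are explicit. First, $H$ has the kernel $|p-q|^{-2}$, $p,q\in\mathbb S^3$. This kernel lies in $L^{4/3}$, so by Young's inequality $H$ maps $L^2$ to $L^4$ and $L^4$ to $L^\infty$. Second, the kernel of $e^{-t\Lambda}$ is $e^{-t}$ times the Poisson kernel. Integration in $t$ gives

$$\|(\Lambda+a)^{-1}v\|_\infty\le\|v\|_\infty/(1+a),\qquad a>0. \tag{3}$$

We say that a smooth function $\psi$ on $[0,\infty)$ has *scale* $s\ge1$ if it is constant on $[0,s/8]$, vanishes beyond $8s$, and satisfies $|\psi^{(i)}|\le C_is^{-i}$ for all $i\ge0$. In each application the constants $C_i$ will be independent of $s$, $h$ and the iteration index. The next lemma contains standard localization estimates, cf. [13], and is proved in Appendix A.

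**Lemma 1** *Let $\psi$ have scale $s$, let $v$ be bounded, and let $r,q>0$.*

(a) $|\psi(\Lambda)v(x)|\le C\sup_{B(x,r)}|v|+C_q(sr)^{-q}\|v\|_\infty$. *In particular, $\psi(\Lambda)$ is bounded on $L^\infty$.*

(b) *If $|x|\le3/4$, the first term in* (a) *may be replaced by $Cs^2\int_{B(x,r)}|v|\,d\mu$.*

(c) $\|\psi(\Lambda)v-\psi(1)v\|_1\le C\,\mathrm{TV}(v)/s$.

(d) $|(P-I)Hv|\lesssim h^{1/2}\|v\|_\infty$ *on $D$. On pixels contained in $\{|x|\le0.9\}$, the factor $h^{1/2}$ may be replaced by $h$.*

## 3 Flagged Column Iteration

### 3.1 The Algorithm and the Main Result

Fix an integer $m\ge5$ and put

$$L=h^{-1/m^2},\qquad R=\lceil L^m\rceil,\qquad \tau_j=hL^{j+2},$$

$$k_0=0,\qquad k_j=R^j,\quad \rho_j=L^2/k_j\quad(j\ge1),\qquad K=k_{m-1}.$$

Thus $R$ is of order $h^{-1/m}$ and $K$ is of order $h^{-1+1/m}$. We use the same symbol for a set of pixels and for its union.

**Algorithm SCI-F: Simultaneous Column Iteration with Flagging**

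> Initialization: $x^0=0$, $r^0=b$, and $S_0$ is the set of all pixels.
>
> For $j=0,1,\dots,m-2$ (stages)
>
> 1. If $j\ge1$, compute (1) from $r^{k_j}$ for the pixels in $S_{j-1}$, and call such a pixel *hot* if $|d_i|>\tau_j$. Let $S_j$ consist of the pixels in $S_{j-1}$ within distance $\rho_j$ of a hot pixel. Flag all others.
> 2. For $k=k_j,\dots,k_{j+1}-1$ (cycles), compute (1) from $r^k$ for $i\in S_j$, and set
> $$x^{k+1}=x^k+\sum_{i\in S_j}d_i1_{Q_i},\qquad r^{k+1}=r^k-\sum_{i\in S_j}d_ia_i .$$
>
> End

As in [6], we count inner products with columns and vector updates with columns. The *work* $W$ is their total number divided by $2n$, so one unflagged cycle has work one.

We measure a closed set $\Gamma$ of edges by

$$M(\Gamma)=\sup_{h\le r\le1}\mu(\Gamma^r)/r .$$

For a union of finitely many rectifiable curves, $M(\Gamma)$ is at most a constant times the sum of their lengths and their number.

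**Theorem 1** *Let $m\ge5$ and let $h$ be sufficiently small, depending on $m$. Assume that $|f|\le1$, that $\mathrm{TV}(f)<\infty$, and that $f$ is constant for $|x|>1/2$. Let $b=Tf+\xi$, where $\eta=PT^*\xi$ satisfies*

$$\|\eta\|_\infty\le hL. \tag{4}$$

*Then Algorithm SCI-F satisfies*

$$\|x^K-f\|_2^2\le Ch^{1-4/m}\big(1+\mathrm{TV}(f)\big), \tag{5}$$

$$W\le Ch^{-2/m}\big(1+(\mathrm{TV}(f)/h)^{1/2}\big). \tag{6}$$

*If in addition $f$ is locally constant outside a closed set $\Gamma$, then*

$$W\le Ch^{-2/m}\big(1+M(\Gamma)\big). \tag{7}$$

*If instead $f$ is of class $C^\alpha$ outside $\Gamma$ for an integer $\alpha\ge1$, with derivatives up to order $\alpha$ bounded by one, then*

$$W\le Ch^{-2/m}\big(h^{-1/(\alpha+1)}+M(\Gamma)\big). \tag{8}$$

*In* (8), *the constant and the required smallness of $h$ also depend on $\alpha$.*

The algorithm knows neither $\Gamma$ nor $\mathrm{TV}(f)$. The image need not be constant on pixels, and no lower bound on its jumps is assumed.

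*Remark 1* Since $H1=1$, the first cycle reproduces constants exactly. For exact data, replacing $f$ by $1-f$ only changes the sign of all later updates. An image and its negative therefore produce the same flags and the same work, in agreement with the observation in [6].

### 3.2 Stability on an Arbitrary Active Set

For measurable $S\subset D$, let $H_S=1_SH1_S$. The operator $I-H_S$ is a contraction on $L^2(S)$. This is not enough for us, because flags are set pixel by pixel.

The following estimate combines the domination principle of potential theory [10] with an interpolation argument like Stein's for Markov semigroups [15].

**Proposition 1** *There is an absolute constant $C$ such that, for every $S$ and every $k\ge0$,*

$$\|H_S(I-H_S)^k\|_{L^\infty(S)\to L^\infty(S)}\le C\,\frac{\log^2(k+2)}{k+1}.$$

*Proof* Operator norms in this proof are taken on $L^\infty(S)$. We may assume that $k$ is large. For $z\notin[-1,0]$ put

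$$Z(z)=H_S(z+H_S)^{-1}=z^{-1}H_S-z^{-1}H_S^2(z+H_S)^{-1}.$$

The operator $H_S^2$ maps $L^2$ to $L^\infty$ with a bound independent of $S$. Hence $Z$ is analytic with values in the operators on $L^\infty(S)$, and

$$\|Z(z)\|\le |z|^{-1}\big(1+C/\operatorname{dist}(z,[-1,0])\big). \tag{9}$$

We next show that

$$\|Z(z)\|\le |z|/\operatorname{Re}z,\qquad \operatorname{Re}z>0. \tag{10}$$

Let $u\in L^\infty(S)$ and $\lambda=1/z$. Extend $v=(z+H_S)^{-1}u$ by zero, and put $y=Hv$ on $D$. Then $y=Z(z)u$ on $S$, and $v=\lambda1_S(u-y)$. In particular $v$ and $y$ are bounded. Since $\Lambda y=v$, for every $a>0$ we have

$$y=(\Lambda+a)^{-1}\big(ay+\lambda1_S(u-y)\big).$$

With $Y=\|y\|_\infty$, (3) gives

$$(1+a)Y\le\max\{aY,\ |a-\lambda|Y+|\lambda|\,\|u\|_\infty\}.$$

If $Y>0$, the second entry must be the larger. Letting $a\to\infty$ gives $(1+\operatorname{Re}\lambda)Y\le|\lambda|\|u\|_\infty$, which implies (10).

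Put $\theta=1/\log k$, and consider $z=1/k+te^{i\gamma}$ with $t>0$. By (9), $\|Z\|\le Ck^2$ for $|\gamma|\le3\pi/4$. By (10), $\|Z\|\le C/\theta$ for $|\gamma|=\pi/2-\theta$. The three lines theorem in the variable $\log t+i\gamma$ yields

$$\|Z(z)\|\le (C/\theta)(Ck^2)^{3\theta}\le C/\theta\qquad\text{for }|\gamma|=\pi/2+\theta .$$

Now use

$$H_S(I-H_S)^k=\frac1{2\pi i}\oint(1+z)^kZ(z)\,dz ,$$

integrating over the quadrilateral with vertices $1/k$, $-3/2$ and $z_\pm=1/k+e^{\pm i(\pi/2+\theta)}\sin\theta$.

On the two sides that start at $1/k$ we have $t\le\sin\theta$, so $|1+z|^2\le(1+1/k)^2-t\sin\theta$. These sides contribute at most

$$\frac C\theta\int_0^\infty e^{-ck\theta t}\,dt\le \frac{C}{k\theta^2}.$$

The other two sides lie in the disk $|1+z|\le1-c\theta^2$ and have distance at least $c\theta$ from $[-1,0]$. By (9) they contribute at most $C\theta^{-2}e^{-ck\theta^2}\le C/k$. ∎

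### 3.3 The Reference Iteration

We shall compare the algorithm with an iteration that has no pixels, noise or flags. Fix a smooth $\varphi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Put

$$\Delta_1=\varphi(\Lambda),\qquad \Delta_s=\varphi(\Lambda/s)-\varphi(2\Lambda/s),\quad s=2,4,8,\dots$$

Let $s_*$ be the power of two in $[1/h,2/h)$, and let $f_*=\varphi(\Lambda/s_*)f$. Lemma 1(a),(c) gives

$$\|f-f_*\|_2^2\le Ch\,\mathrm{TV}(f),\qquad \|H(f-f_*)\|_\infty\le\sum_{s>s_*}C/s\le Ch. \tag{11}$$

The reference errors and updates are

$$e^k=(I-H)^kf_*,\qquad g^k=He^k,\qquad\text{so that}\qquad e^{k+1}=e^k-g^k .$$

They are the sums of their $O(\log(1/h))$ nonzero components $e^k_s=\Delta_se^k$ and $g^k_s=\Delta_sg^k$. The component $s=1$ is the mean value, and it vanishes for $k\ge1$.

If $\nu\ge1$ and $|z-\nu|\le\nu/10$, then $|1-1/z|^2\le1-1/(2\nu)$. By Cauchy's estimates, the symbol of $e^{k/(8s)}\Delta_s(I-H)^k$ therefore has scale $s$, uniformly in $k$, for $s\ge2$. This remains true after multiplication by $(\nu/s)^{\pm1}$, or by $\varphi(\nu/s_*)$ when $s\le2s_*$. Lemma 1 now gives

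$$\|e^k_s\|_\infty+s\|g_s^k\|_\infty\le Ce^{-k/(8s)},\qquad \|e^k_s\|_1+s\|g^k_s\|_1\le C\,\mathrm{TV}(f)/s, \tag{12}$$

the second bound for $s\ge2$. In particular $\|e^k\|_\infty\lesssim1$.

In stage $j\ge1$ we call $s$ *high* if $s>k_j/L$. For $k\ge k_j$, all other components are negligible by (12). Define

$$E_j=\{x:\ |g^{k_j}(x)|>2\tau_j\}.$$

The next lemma says that reference updates which are small in a neighborhood remain small.

**Lemma 2** *Let $1\le j\le m-2$ and $k\ge k_j$.*

(a) *Outside $E_j^{\rho_j/8}$ we have $|e_s^k|\le Cs\tau_j$ for all $s$, and $|g^k|\lesssim\tau_j$.*

(b) *If $j\ge2$, then $E_j^{\rho_j}\subset E_{j-1}^{\rho_{j-1}/4}$.*

(c) *There is a function $\chi_j$, independent of $k$ and bounded by $C$, such that $1-\chi_j$ is negligible on $E_j^{\rho_j/4}$, $\chi_j$ is negligible outside $E_j^{\rho_j}$, and*

$$\|(1-\chi_j)g^k\|_\infty+\big\|H\big((1-\chi_j)e^k\big)\big\|_\infty\lesssim\tau_j . \tag{13}$$

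*Proof* (a) For high $s$, both $e_s^k/s$ and $g_s^k$ have the form $\psi(\Lambda)g^{k_j}$ with $\psi$ of scale $s$. Apply Lemma 1(a) with $r=\rho_j/8$. The remainder is negligible because $sr\ge L/8$.

(b) Part (a) for stage $j-1$ gives $|g^{k_j}|\lesssim\tau_{j-1}=\tau_j/L$ outside $E_{j-1}^{\rho_{j-1}/8}$. Hence this set contains $E_j$. Now use $\rho_j=\rho_{j-1}/R$.

(c) Let $\chi_j$ be $\varphi(8L\Lambda/k_j)$ applied to the indicator of $E_j^{\rho_j/2}$. Apply Lemma 1(a), with $r=\rho_j/4$, to this indicator and to its complement. This gives the stated bounds for $\chi_j$. Together with (a), they give the bound for the first term in (13), and also

$$\|(1-\chi_j)e^k_s\|_\infty\le Cs\tau_j .$$

For high $s$, the function $\chi_j$ is a polynomial of degree less than $s/4$. Multiplication by a polynomial of degree $d$ maps $V_\nu$ into the sum of the $V_{\nu'}$ with $|\nu'-\nu|\le d$. Thus $(1-\chi_j)e_s^k$ has components only in the range $s/4\le\nu\le4s$. On this range $H$ coincides with $s^{-1}\psi(\Lambda)$ for some $\psi$ of scale $s$. Hence $\|H((1-\chi_j)e_s^k)\|_\infty\le C\tau_j$, and summation over $s$ proves (13). ∎

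**Lemma 3** *Let $1\le j\le m-2$, and put $\Psi_j=\sum_{s\ge2}s^2|g_s^{k_j}|$. Then $\|\Psi_j\|_1\lesssim\mathrm{TV}(f)$. If $|g^{k_j}(x)|>\tau_j/2$, the following hold.*

(a) $|x|\le1/2+\rho_j$.

(b) $\int_{B(x,\rho_j)}\Psi_j\,d\mu\ge c\tau_j$.

(c) *Under the assumption for* (7), $\operatorname{dist}(x,\Gamma)\le\rho_j$. *The same holds under the assumption for* (8), *provided that $\rho_j^{\alpha+1}\le h$.*

*Proof* The bound for $\Psi_j$ follows from (12). For high $s$ we have $g_s^{k_j}=s^{-1}\psi(\Lambda)f$, where $\psi$ has scale $s$ and vanishes on $[0,s/2]$. For small $h$, the operator $\psi(\Lambda)$ thus annihilates polynomials of any fixed degree.

If $f$ is constant on $B(x,\rho_j)$, subtract that constant and apply Lemma 1(a). Then $g^{k_j}(x)$ is negligible. This proves (a) and the first part of (c).

In the $C^\alpha$ case, suppose that $B(x,\rho_j)$ misses $\Gamma$, and subtract the Taylor polynomial of degree $\alpha-1$. This gives

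$$|g^{k_j}(x)|\lesssim (L/k_j)\rho_j^\alpha\le\rho_j^{\alpha+1}\le h,$$

which contradicts $|g^{k_j}(x)|>\tau_j/2$.

For (b), write $g_s^{k_j}=\psi(\Lambda)g_s^{k_j}$, where $\psi$ has scale $s$ and equals one on $[s/4,4s]$. Apply Lemma 1(b), which is available by (a), and sum over the high $s$. ∎

### 3.4 Convergence Analysis

Let $d^k=PH(f-x^k)+\eta$ denote the update (1) on all of $D$. The algorithm computes only its active part. We write

$$d^k=y^k+\zeta^k,\qquad y^k=H(f_*-x^k),\qquad \zeta^k=(P-I)y^k+PH(f-f_*)+\eta . \tag{14}$$

Thus $\zeta^k$ collects the discretization error and the noise. Put $\chi_0=1$, and define $w_j^k$ for $k_j\le k\le k_{j+1}$ by

$$x^k=x^{k_j}+1_{S_j}\chi_j(e^{k_j}-e^k)+w_j^k . \tag{15}$$

Then $w_j^k$ vanishes outside $S_j$, and $w_j^{k_j}=0$.

**Proposition 2** *Under the assumptions of Theorem 1, the following hold for $0\le j\le m-2$.*

(i) *If $j\ge1$, then $E_j^{\rho_j}\subset S_j$, and every hot pixel of stage $j$ contains a point where $|g^{k_j}|>\tau_j/2$.*

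(ii) *For $k_j\le k\le k_{j+1}$ we have, on $S_j$,*

$$|w_j^k|\lesssim k\tau_j,\qquad |y^k-g^k|\lesssim\tau_j,\qquad |\zeta^k|\le\tau_j .$$

*Proof* We use induction on $j$.

*The flagging decision.* Let $j\ge1$. Part (ii) for the preceding stage, together with $\tau_j=L\tau_{j-1}$, gives

$$|d^{k_j}-g^{k_j}|\le\tau_j/2,\qquad |y^{k_j}-g^{k_j}|\le\tau_j\qquad\text{on }S_{j-1}. \tag{16}$$

Moreover $E_j^{\rho_j}\subset S_{j-1}$. This is trivial for $j=1$, and otherwise follows from Lemma 2(b) and (i) for $j-1$. By (16), the points of $E_j$ lie in hot pixels, and $|g^{k_j}|>\tau_j/2$ on hot pixels. This proves (i).

*The evolution within the stage.* Write $S=S_j$ and $w^k=w^k_j$, and put $\delta^k=e^{k_j}-e^k$. Applying $H$ to (15) gives

$$y^k=g^k+u^k-Hw^k, \tag{17}$$

where

$$u^k=(y^{k_j}-g^{k_j})+H\big((1-\chi_j)\delta^k\big)+H\big(1_{D\setminus S}\chi_j\delta^k\big).$$

For $j=0$ we have $u^k=0$. For $j\ge1$, the first two terms are bounded by (16) and (13), and the third is negligible by (i). In both cases $|u^k|\lesssim\tau_j$ on $S$.

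On $S$ we have $x^{k+1}-x^k=y^k+\zeta^k$ and $\delta^{k+1}-\delta^k=g^k$. Hence

$$w^{k+1}=(I-H_S)w^k+F^k,\qquad F^k=1_S\big((1-\chi_j)g^k+u^k+\zeta^k\big). \tag{18}$$

Assume that $|\zeta^l|\le\tau_j$ on $S$ for $k_j\le l<k$. Then $\|F^l\|_\infty\lesssim\tau_j$ for these $l$, and Proposition 1 gives

$$\|H_Sw^k\|_\infty\le\sum_{l=k_j}^{k-1}\big\|H_S(I-H_S)^{k-1-l}F^l\big\|_\infty\lesssim\tau_j .$$

The same holds at earlier times. By (17), $|y^k-g^k|\lesssim\tau_j$ on $S$. Summing the increments in (18) gives $|w^k|\lesssim k\tau_j$. The constants here do not depend on $k$. It remains to deduce $|\zeta^k|\le\tau_j$ on $S$, for then (ii) follows by induction on $k$.

*The discretization error.* By (4) and (11), the last two terms of $\zeta^k$ are $O(hL)$. Since $\tau_j\ge hL^2$, it suffices to show that $|(P-I)y^k|\le\tau_j/2$ on $S$.

If $j\ge1$, then (i) and Lemma 3(a) give $S\subset\{|x|\le0.9\}$. By (15) for this and the earlier stages, $\|f_*-x^k\|_\infty\lesssim1+K\tau_j$. Lemma 1(d) yields

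$$|(P-I)y^k|\lesssim h+hK\tau_j .$$

This is enough, because $hK\le Ch^{1/m}$.

If $j=0$, then $y^k=g^k-Hw^k$, and Lemma 1(d) gives $|(P-I)Hw^k|\lesssim h^{1/2}R\tau_0=o(\tau_0)$. It suffices to show that $|(P-I)g^k|\lesssim hL$. On pixels contained in $\{|x|\le0.9\}$ this follows from Lemma 1(d).

The remaining pixels lie in $\{|x|>0.8\}$. There the components $g_s^k$ with $s>L$ are negligible: subtract from $f$ its constant value near the rim, and apply Lemma 1(a) with $r=1/4$. For $s\le L$, the function $g^k_s$ is a polynomial of degree less than $2s$ that is bounded by $C/s$. Markov's inequality on the disk [8] states that $|\nabla p|\le(\deg p)^2\|p\|_\infty$. Hence $|\nabla g_s^k|\le CL$, and the required bound follows. ∎

*Proof of Theorem 1* We first bound the work. Let $j\ge1$. By Proposition 2(i), each $x\in S_j$ is within distance $\rho_j+2h\le2\rho_j$ of a point to which Lemma 3 applies. Hence $\int_{B(x,3\rho_j)}\Psi_j\,d\mu\ge c\tau_j$. Integrating over $x\in S_j$ gives

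$$\mu(S_j)\lesssim\rho_j^2\,\mathrm{TV}(f)/\tau_j . \tag{19}$$

All pixels have comparable areas. Stage $j$, including the test that ends it, therefore costs at most $Ck_{j+1}\mu(S_j)$. Consequently

$$W\le CR+CRL^2\sum_{j=1}^{m-2}\mu(S_j)/\rho_j . \tag{20}$$

By (19),

$$\mu(S_j)/\rho_j\lesssim\min\{1/\rho_j,\ \rho_j\mathrm{TV}(f)/h\}\le(\mathrm{TV}(f)/h)^{1/2}.$$

Since $RL^2\le2h^{-1/m-2/m^2}$, this proves (6).

Whenever Lemma 3(c) applies, $S_j\subset\Gamma^{4\rho_j}$, and so $\mu(S_j)/\rho_j\le4M(\Gamma)$. This proves (7). In the $C^\alpha$ case the remaining stages have $1/\rho_j<h^{-1/(\alpha+1)}$, and (8) follows.

For the error we sum (15) over the stages. Dropping the factors $1_{S_j}$ causes a negligible change. Up to that change,

$$f_*-x^K=\sum_{j=1}^{m-2}(\chi_{j-1}-\chi_j)e^{k_j}+\chi_{m-2}e^K-\sum_{j=0}^{m-2}w_j^{k_{j+1}} . \tag{21}$$

By Lemma 2(b),(c), the function $\chi_{j-1}-\chi_j$ is negligible on $E_j^{\rho_j/4}$. Lemma 2(a) and (12) then give

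$$\|(\chi_{j-1}-\chi_j)e_s^{k_j}\|_\infty\le Cs\tau_j,\qquad \|(\chi_{j-1}-\chi_j)e_s^{k_j}\|_1\le C\,\mathrm{TV}(f)/s .$$

Using $\|v\|_2^2\le\|v\|_1\|v\|_\infty$ and summing over $s$, we obtain

$$\|(\chi_{j-1}-\chi_j)e^{k_j}\|_2^2\lesssim\tau_j\mathrm{TV}(f).$$

The same inequality and (12) give $\|e^K\|_2^2\lesssim\mathrm{TV}(f)/K$. For $j\ge1$, Proposition 2(ii) and (19) give

$$\|w_j^{k_{j+1}}\|_2^2\lesssim k_{j+1}^2\tau_j^2\mu(S_j)\lesssim R^2L^4\tau_j\mathrm{TV}(f).$$

Finally, $\|w_0^{k_1}\|_2^2\lesssim R^2\tau_0^2\le h$.

Since $\tau_j\le h^{1-1/m}$, all these squared norms are $\lesssim h^{1-3/m-4/m^2}(1+\mathrm{TV}(f))$. As $m\ge5$, (21) and (11) prove (5). ∎

## 4 Noisy Data and Lower Bounds

### 4.1 White Noise

Let $\xi$ be Gaussian white noise of level $\sigma$, so that $\langle v,\xi\rangle$ has variance $\sigma^2\|v\|^2$. The algorithm is well defined, because it uses $b$ only through the numbers $\langle a_i,b\rangle$.

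**Corollary 1** *Let $m$, $h$ and $f$ be as in Theorem 1, and let $\sigma\le h^{3/2}$. Then the work bounds of Theorem 1 hold outside an event of negligible probability, and* (5) *holds in expectation. In particular, $h=\sigma^{2/3}$ gives*

$$\mathbb E\|x^K-f\|_2^2\le C\sigma^{\frac23(1-4/m)}\big(1+\mathrm{TV}(f)\big).$$

*Proof* Consider a chord through $x$ that makes an angle $\gamma$ with the direction perpendicular to $x$. Its length is at least $2|\sin\gamma|$. Hence

$$H1_{Q_i}\le\frac1\pi\int_0^\pi\min\Big\{1,\frac h{2\sin\gamma}\Big\}d\gamma\lesssim h .$$

Thus $\|a_i\|^2\lesssim h\mu(Q_i)$, and each pixel value of $\eta$ has variance $\lesssim\sigma^2/h\le h^2$. By the Gaussian tail bound, (4) fails with negligible probability.

On any event, one stage changes $x$ by at most $K\|d^{k_j}\|_2$ in $L^2$, because $0\le1_SPHP1_S\le I$. Therefore $\|x^K\|_2\le (CK)^m(1+\|\eta\|_2)$. By the Cauchy–Schwarz inequality, the failure event contributes a negligible amount to the expectation. ∎

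### 4.2 Sharpness of the Exponents

Fix a sufficiently large absolute constant $C_0$. Let $\mathcal B$ be the class of images with $|f|\le1$ and $\mathrm{TV}(f)\le C_0$ that vanish for $|x|>1/2$. Let $\mathcal C\subset\mathcal B$ consist of those that are locally constant outside a closed set $\Gamma$ with $\mu(\Gamma^r)\le C_0r$ for all $r>0$.

Parts (c) and (d) below use standard statistical arguments, cf. [5, 16]. We include them so that all comparisons refer to the same model.

**Proposition 3** *There is $c>0$ such that the following hold for every pixel partition as in Section 2, and all sufficiently small $\epsilon$ and $\sigma$.*

(a) *For every $k\ge1$ there is $f\in\mathcal C$ for which $k$ unflagged cycles with exact data leave $\|x^k-f\|_2^2\ge c/k$.*

(b) *There is $f\in\mathcal B$ with the following property. If the updates* (1) *are applied with exact data and $x^0=0$ on any sequence of active sets, then reaching $\|x^k-f\|_2^2\le\epsilon$ requires $W\ge c\,\epsilon^{-1/2}$.*

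(c) *With white noise, every method that is linear in $b$ has mean squared error at least $c\sigma^{1/2}$ for some $f\in\mathcal C$.*

(d) *With white noise, every method has mean squared error at least $c\sigma^{2/3}$ for some $f\in\mathcal C$.*

*Proof* Divide $[-1/4,1/4]^2$ into $q^2$ square cells $G$ of side $\rho=1/(2q)$. Every chord that meets a cell has length at least one, so

$$\|T1_G\|^2\le C\rho\,\mu(G). \tag{22}$$

A *strip image* takes the values $\pm1$ on the $q$ cells of one vertical strip, and vanishes elsewhere. It belongs to $\mathcal C$ and has $\|f\|_2^2=\rho/(2\pi)$.

For any collection of cells, averaging over random signs and using (22) shows that some choice $f=\sum\pm1_G$ satisfies

$$\|Tf\|^2\le C\rho\|f\|_2^2. \tag{23}$$

Since $\|T\|=1$, a cycle with any active set satisfies $\|r^{l+1}\|^2\le\|r^l\|^2-\|x^{l+1}-x^l\|_2^2$. For exact data it follows that

$$\sum_l\|x^{l+1}-x^l\|_2^2\le\|Tf\|^2. \tag{24}$$

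(a) Take a strip image satisfying (23). By (24), $\|x^k\|_2^2\le Ck\rho\|f\|_2^2$. If $q$ is a sufficiently large fixed multiple of $k$, then $\|x^k\|_2\le\|f\|_2/2$, and the claim follows.

(b) Take $f=\rho\sum\pm1_G$, summed over all cells, with signs satisfying (23). Then $f\in\mathcal B$, $\|f\|_1=\rho/(4\pi)$ and $\|Tf\|^2\le C\rho^3$. Choose $\rho$ between $8\pi\sqrt\epsilon$ and $16\pi\sqrt\epsilon$. The required accuracy forces $\|x^k\|_1\ge\rho/(8\pi)$. On the other hand, the Cauchy–Schwarz inequality and (24) give $\|x^k\|_1^2\le CW\|Tf\|^2$. Hence $W\ge c/\rho$.

(c) Let the method be $b\mapsto Fb$. We may assume that $F$ is Hilbert–Schmidt, since otherwise the error is infinite. Choose the strip and its signs uniformly at random, and put $\beta_G=\|F^*1_G\|/\mu(G)^{1/2}$. By (22), the average mean squared error is

$$\sigma^2\|F\|_{\rm HS}^2+\frac1q\sum_G\|(FT-I)1_G\|_2^2\ \ge\ \sum_G\Big(\sigma^2\beta_G^2+c\rho^3\big(1-C\sqrt\rho\,\beta_G\big)_+^2\Big).$$

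Each term is at least $c\min\{\sigma^2/\rho,\rho^3\}$. Take $\rho$ of order $\sigma^{1/2}$ and sum over the $q^2$ cells.

(d) Fix one strip and choose its signs at random. By (22), changing one sign changes the mean of the data by at most $C\rho^{3/2}$. Choose $\rho$ of order $\sigma^{2/3}$ so that this is at most $\sigma$. Even when the other signs are known, every test for the remaining sign then errs with probability at least $1/4$. Apply this to the sign of the mean of the estimate over $G$. Each of the $q$ cells contributes at least $\mu(G)/4$ to the average mean squared error, and the total is at least $c\rho$. ∎

Part (c) covers filtered back projection with any fixed filter, and quadratic Tikhonov regularization with a fixed parameter. It also covers the unflagged row and column methods of [6], started at zero, with any blocks, weights and stopping index chosen independently of the data.

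## 5 Conclusion

For the simultaneous column iteration with complete data on a disk, flagging changes the exponents of both the work and the error. On piecewise constant images with rectifiable edges, it removes all but an arbitrarily small power of the number of cycles. On noisy data, it moves the method past the barrier for linear methods to within an arbitrarily small power of the minimax rate.

The results are asymptotic. We have not optimized the constants or tested the parameters numerically. The proof does not cover the sequential point method used in the experiments of [6], or a rule that flags pixels without regard to their neighbors. These cases remain open, as do limited-angle data and the replacement of $h^{-\varepsilon}$ by a power of $\log(1/h)$.

## Appendix A: Proof of Lemma 1

Put $F(\vartheta)=\sum_{\nu\in\mathbb Z}\psi(|\nu|)e^{i\nu\vartheta}$. The even extension of $\psi$ is smooth. Repeated summation by parts therefore gives

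$$|F^{(i)}(\vartheta)|\le C_qs^{1+i}(1+s\vartheta)^{-q},\qquad 0\le\vartheta\le\pi,\quad i=1,2 .$$

By (2), $\kappa=-F'/(2\sin\vartheta)$. Since $F'(0)=F'(\pi)=0$, we can use the bound for $F''$ when $\vartheta\le1/s$ or $\vartheta\ge\pi/2$. In between we use the bound for $F'$. For every $q$ this gives

$$|\kappa(\vartheta)|\le C_qs^3(1+s\vartheta)^{-q}. \tag{25}$$

(a) By (25), the integral of $|\kappa|$ over $\mathbb S^3$ is bounded, and its integral over $\vartheta\ge r$ is $O((sr)^{-q})$ for every $q$. The projection onto $D$ does not increase distances, so (a) follows.

(b) The kernel on $D$ is the average of $\kappa$ over the circle of lifts of $x$. For $|x|\le3/4$ this circle has radius at least $1/2$. By (25), the average is at most $Cs^2$. Use this bound for $v1_{B(x,r)}$, and use (a) for the rest of $v$.

(c) By approximation we may assume that $v$ is smooth. Let $\tilde v$ be its lift, and regard $\mathbb S^3$ as the group of unit quaternions. Right multiplication preserves the measure. If $\omega$ has distance $\vartheta$ from the identity, integration along geodesics gives

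$$\|\tilde v(\cdot\,\omega)-\tilde v\|_1\le\vartheta\|\nabla\tilde v\|_1\le C\vartheta\,\mathrm{TV}(v).$$

The integral of $\kappa$ is $\psi(1)$, and by (25) the integral of $\vartheta|\kappa|$ is at most $C/s$. This proves (c).

(d) Let $p,p'\in\mathbb S^3$ have distance at most $\delta\le1/2$. Split the integral of the kernel $|p-q|^{-2}$ at distance $2\delta$ from $p$, and use the gradient of the kernel on the outer part. This gives

$$|Hv(p)-Hv(p')|\le C\delta\log(1/\delta)\|v\|_\infty .$$

Lift $x$ to $(x,\sqrt{1-|x|^2},0)$. Two points of the same pixel then have lifts at distance at most $C\sqrt h$. If the pixel lies in $\{|x|\le0.9\}$, the distance is at most $Ch$. ∎
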